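# Solving a Class of Kernel Linear Programs with Nearly the Fewest Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many products with the kernel matrix are needed to solve the kernel 1-norm support vector machine and the linear programming ranking problem. Suppose that there are $N$ data points and that the kernel matrix is positive semidefinite with diagonal at most one. We give a deterministic smoothing method that reaches relative accuracy $\delta$ with $O(\sqrt{(1+\theta^*)/\delta}\,\ln N)$ products, where $\theta^*$ is the unknown optimal value. For $\theta^*\ge4$ and $\delta\le1/2$, we show that every randomized algorithm needs $\Omega(\sqrt{\theta^*/\delta})$ products in the worst case over such matrices. As a special case, zero-sum games with a bounded positive semidefinite payoff matrix can be solved to accuracy $\epsilon$ with $O(\epsilon^{-1/2}\ln N)$ products, whereas the optimal exponent for general bounded matrices is $2/3$. Our bounds count products only, in exact arithmetic.

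**Keywords:** smoothing technique, linear programming, kernel methods, matrix games, oracle complexity

## 1 Introduction

We consider the linear programming (LP) problem

$$
\begin{aligned}
\min_{\alpha,\gamma,\xi}\quad & e^T\alpha+w^T\xi\\
\text{s.t.}\quad & A\alpha+E\gamma+e\le\xi\\
&\alpha,\ \gamma,\ \xi\ge0,
\end{aligned}\tag{P}
$$

where $A\in\Re^{m\times n}$, $w\in\Re^m_+$, and $e$ is the vector of ones. The columns of $E$ belong to variables with no cost, such as the bias of a classifier. We write $\theta^*$ for the optimal value and call a feasible point a *$\delta$-solution* if its objective value is at most $(1+\delta)\theta^*$.

Problem (P) belongs to the class studied by Chen and Burer (2011), and it contains both of their applications: LP ranking (Ataman et al., 2006) and the 1-norm support vector machine, or SVM (Zhu et al., 2003; Mangasarian, 2006). In the kernel versions of these problems $A$ is dense, and multiplying by it is the main cost of a first-order method. However, $A$ is also built from a positive semidefinite matrix.

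**Assumption 1.0.1.** *We have $A=RKS^T$, where $K\in\Re^{N\times N}$ is positive semidefinite with diagonal entries at most $1$. The rows of $S$ have $l_1$-norm at most $1$, and those of $R$ have $l_1$-norm at most $\kappa>0$. The data $R,S,E,w,\kappa$ are known, while $K$ is available only through products $\lambda\mapsto K\lambda$.*

For any kernel with $K(x,x)\le1$, such as the RBF kernel, the SVM satisfies this assumption with $\kappa=1$ and the ranking problem with $\kappa=2$. In the analysis of Chen and Burer, the kernel matters only through the norms of the columns of $A$. Our question is whether positive semidefiniteness reduces the number of products, and by how much.

Several existing methods apply to (P). Chen and Burer bound $e^T\alpha$ by an estimate $\theta$ of $\theta^*$ and run the excessive gap technique of Nesterov (2005). If $w=Ce$, the entries of $A$ are of order one, and there is no bias, their bound at $\theta=\theta^*$ is $O(Cm\sqrt{\ln n}/\delta)$ products. The methods of Nemirovski (2004) and Sherman (2017) also have bounds proportional to $1/\delta$.

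This rate was improved only recently. Karmarkar et al. (2025, 2026) solve games on two simplices with bounded entries to accuracy $\epsilon$ in $\tilde O(\epsilon^{-2/3})$ products. For the hard-margin case of (P) without a bias, this gives $\tilde O((\theta^*/\delta)^{2/3})$. The exponent $2/3$ is optimal for general matrices, both for deterministic algorithms (Kornowski and Shamir, 2024) and for randomized ones (Wu and Fang, 2026). A separate literature counts individual kernel entries instead of products (Clarkson et al., 2012; Fernández et al., 2019).

In this paper, we show that under Assumption 1.0.1 the right exponent is $1/2$. Our deterministic algorithm finds a $\delta$-solution, for $\delta\le 1$, with

$$
O\Big(\sqrt{\max\{1,\kappa\theta^*\}/\delta}\;\ln(2mn)\Big)
$$

products. It needs no estimate of $\theta^*$ and no bound on $\gamma$. Since $\theta^*\le Cm$ when $w=Ce$, the count is at most about the square root of the bound of Chen and Burer quoted above.

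We also prove a lower bound of order $\sqrt{\theta^*/\delta}$ for each of the two applications. It holds for randomized algorithms, for every $C>0$, and for all $\theta^*\ge4$ and $\delta\le1/2$. The hard instances use a linear kernel on the unit ball, and we do not claim this bound for the RBF kernel. To our knowledge, neither bound was known.

The algorithm smooths a Nyström model of $K$ (Williams and Seeger, 2001) built from all previous products. Learning a low-rank part of a matrix in order to take longer steps is an established idea in Euclidean settings (Frangella et al., 2023; Liu et al., 2023). Karmarkar et al. brought it to the simplex, but their outer loop already takes about $\epsilon^{-2/3}$ iterations. We use a different loop, in which the errors of successive models are orthogonal and Bessel's inequality bounds their total cost separately for each row and column. Our correction step uses the multiplicative update of Cesa-Bianchi et al. (2007), and damping an overlong step resembles a device of Carmon et al. (2022). The lower bound builds on the Gaussian arguments of Braverman et al. (2020) and Wu and Fang (2026).

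Section 2 collects the facts about entropy smoothing that we need. Section 3 converts (P) into a game depending on $\theta$ and solves that game, and Section 4 explains how $\theta$ is chosen. Section 5 treats the two applications and proves the lower bound.

## 2 Entropy Smoothing for Kernel Games

This section defines the games that we solve and records three elementary inequalities.

### 2.1 Notation and terminology

We let $\triangle_n$ denote the standard simplex and $\|\cdot\|$ the Euclidean norm. The $j$th row of a matrix $G$ is $G_j$. For probability vectors, $\mathrm{KL}(x\|x'):=\sum_i x_i\ln(x_i/x_i')$. This function is nonnegative and convex in $x'$.

Let $z_1,\dots,z_n$ and $a_1,\dots,a_m$ be vectors of norm at most $1$ in a Euclidean space. For $x\in\triangle_n$, $u\in\triangle_m$ and a vector $v$, define

$$
z(x):=\sum_i x_iz_i,\qquad a(u):=\sum_j u_ja_j,
$$

$$
q_x(v):=\sum_i x_i\langle z_i,v\rangle^2,\qquad q_u(v):=\sum_j u_j\langle a_j,v\rangle^2 .
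$$

To *probe* a vector of the form $z(x)$ or $a(u)$ is to obtain its inner products with all $z_i$ and all $a_j$. The probes determine the Gram matrix of the probed vectors. Hence, if $P$ is the orthogonal projection onto their span, the numbers $\langle a_j,Pz_i\rangle$ can be computed without further probes.

### 2.2 A primal-dual proximal step

A *kernel game* is a problem

$$
\min_{x\in X}\max_{u\in U}\ L(x,u):=\langle a(u),z(x)\rangle+p_1^Tx+p_2^Tu,\tag{G}
$$

where the vectors $p_1,p_2$ and the nonempty closed convex sets $X\subseteq\triangle_n$, $U\subseteq\triangle_m$ are known. After deleting coordinates that vanish throughout $X$ or $U$, we may assume that both sets contain a positive vector. The gap of a feasible pair is

$$
\mathrm{gap}(\bar x,\bar u):=\max_{u\in U}L(\bar x,u)-\min_{x\in X}L(x,\bar u).
$$

The *model* $L_P$ is obtained from $L$ by replacing $\langle a(u),z(x)\rangle$ with $\langle a(u),Pz(x)\rangle$. Given $\eta>0$ and positive *centers* $\hat x\in\triangle_n$, $\hat u\in\triangle_m$, which need not lie in $X$ and $U$, the smoothed model is

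$$
\min_{x\in X}\max_{u\in U}\ \eta L_P(x,u)+\mathrm{KL}(x\|\hat x)-\mathrm{KL}(u\|\hat u).\tag{1}
$$

It has a unique saddle point, which is positive because the entropy has infinite slope at zero. Whenever a pair $(x,u)\in X\times U$ is fixed, we write

$$
D(x',u'):=\mathrm{KL}(x\|x')+\mathrm{KL}(u\|u').
$$

**Lemma 2.2.1.** *The saddle point $(x',u')$ of (1) satisfies, for all $(x,u)\in X\times U$,*

$$
\eta\,[L_P(x',u)-L_P(x,u')]\le D(\hat x,\hat u)-D(x',u')-\mathrm{KL}(x'\|\hat x)-\mathrm{KL}(u'\|\hat u).
$$

*Proof.* Since $L_P$ is affine in $x$, the optimality condition for $x'$ gives

$$
\eta\,[L_P(x',u')-L_P(x,u')]\le\sum_i(x_i-x_i')\ln\frac{x_i'}{\hat x_i}
=\mathrm{KL}(x\|\hat x)-\mathrm{KL}(x\|x')-\mathrm{KL}(x'\|\hat x).
$$

Add the corresponding inequality for $u'$. □

The next two lemmas use the inequalities $h-h^2\le\ln(1+h)\le h$, valid for $h\ge-1/2$.

**Lemma 2.2.2.** *Let $\tilde x\in\triangle_n$ be positive, let $\|h\|_\infty\le1/2$, and let $x^+\in\triangle_n$ be proportional to $(\tilde x_i(1+h_i))_i$. Then, for all $x\in\triangle_n$,*

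$$
\mathrm{KL}(x\|x^+)-\mathrm{KL}(x\|\tilde x)\le \tilde x^Th-x^Th+\sum_ix_ih_i^2 .
$$

*Proof.* The left side equals $\ln(1+\tilde x^Th)-\sum_ix_i\ln(1+h_i)$. □

**Lemma 2.2.3.** *Let $\hat x\in\triangle_n$ be positive, and suppose that $\|v\|\le1$ and $\langle z(\hat x),v\rangle=0$. Then, for all $x'\in\triangle_n$,*

$$
\tfrac12\langle z(x'),v\rangle\le\mathrm{KL}(x'\|\hat x)+\tfrac14q_{x'}(v).
$$

*Proof.* The numbers $\hat x_i(1+\frac12\langle z_i,v\rangle)$ form a probability vector. The divergence of $x'$ from this vector is nonnegative, so

$$
\mathrm{KL}(x'\|\hat x)\ge\sum_ix_i'\ln\big(1+\tfrac12\langle z_i,v\rangle\big)\ge\tfrac12\langle z(x'),v\rangle-\tfrac14q_{x'}(v).\qquad\square
$$

Both lemmas hold equally for the dual variables.

## 3 Smoothing a Learned Model

We first put (P) in the form (G). We then state an algorithm for (G) and prove that its gap after $T$ iterations is $O(\ln^2(2mn)/T^2)$.

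### 3.1 Reformulation

Define the polytope $Y:=\{y:0\le y\le w,\ E^Ty\ge0\}$. By LP duality,

$$
\psi(r):=\min_{\gamma\ge0}w^T(r+E\gamma)^+=\max_{y\in Y}y^Tr .
$$

The function $\psi$ is known, nonnegative and positively homogeneous. Problem (P) amounts to minimizing

$$
f(\alpha):=e^T\alpha+\psi(A\alpha+e)
$$

over $\alpha\ge0$, and its dual is

$$
\max\{e^Ty:\ y\in Y,\ A^Ty+e\ge0\}.\tag{D}
$$

Chen and Burer observe that an upper bound $\theta$ on $\theta^*$ bounds $e^T\alpha$ at optimality. By (D), the same number bounds $e^Ty$. This is familiar from soft-margin boosting (Demiriz et al., 2002), and it lets us place both variables in simplices. For $\theta>0$, define

$$
f_\theta(\alpha):=e^T\alpha+\max\{y^T(A\alpha+e):\ y\in Y,\ e^Ty\le\theta\}\ \le\ f(\alpha).
$$

Although $f_\theta$ underestimates $f$, a rescaling of $\alpha$ repairs the difference.

**Lemma 3.1.1.** *Suppose that $\alpha\ge0$ and $f_\theta(\alpha)<\theta$. From $\alpha$ and $A\alpha$ one can compute $\rho\in[0,1)$ such that $f(\alpha/(1-\rho))\le f_\theta(\alpha)$.*

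*Proof.* Dualizing the constraint $e^Ty\le\theta$ gives a multiplier $\rho\ge0$ with

$$
f_\theta(\alpha)=e^T\alpha+\theta\rho+\psi\big(A\alpha+(1-\rho)e\big).
$$

Every term is nonnegative, so $\rho<1$. By homogeneity,

$$
f\Big(\frac{\alpha}{1-\rho}\Big)=\frac{f_\theta(\alpha)-\theta\rho}{1-\rho}\le f_\theta(\alpha),
$$

where the last step uses $f_\theta(\alpha)<\theta$. □

Now write $K_{kl}=\langle\phi_k,\phi_l\rangle$ with $\|\phi_l\|\le1$, and set

$$
a_j:=\frac1\kappa\sum_lR_{jl}\phi_l,\qquad z_i:=\sum_lS_{il}\phi_l,\qquad a_{m+1}:=z_{n+1}:=0.
$$

These vectors have norm at most $1$, and $A_{ji}=\kappa\langle a_j,z_i\rangle$. A probed vector has the form $\sum_l\lambda_l\phi_l$ with known $\lambda$, so *each probe costs one product with $K$*.

Substitute $\alpha=\theta(x_1,\dots,x_n)$ and $y=\theta(u_1,\dots,u_m)$. Take $X=\triangle_{n+1}$, $U=\{u\in\triangle_{m+1}:y\in Y\}$, and

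$$
L(x,u)=\langle a(u),z(x)\rangle+\frac1{\kappa\theta}\Big(\sum_{i\le n}x_i+\sum_{j\le m}u_j\Big).\tag{G$_\theta$}
$$

This is a kernel game, and $f_\theta(\alpha)=\kappa\theta^2\max_{u\in U}L(x,u)$. If $\theta\ge\theta^*$, an optimal solution $\alpha^*$ of (P) corresponds to a point of $X$, and $f_\theta(\alpha^*)\le\theta^*$. Therefore the vector $\bar\alpha$ corresponding to a feasible pair $(\bar x,\bar u)$ satisfies

$$
f_\theta(\bar\alpha)\le\theta^*+\kappa\theta^2\,\mathrm{gap}(\bar x,\bar u)\qquad\text{whenever }\theta\ge\theta^*.\tag{2}
$$

### 3.2 Algorithm

We return to a general kernel game (G). The subroutine UPDATE solves the smoothed model, measures the model's error at the solution, and moves the centers. For a vector $v$, it uses the notation $\bar v:=v/\|v\|$, with $\bar 0:=0$.

---

**Algorithm 1** UPDATE

**Input:** Centers $(\hat x,\hat u)$, parameter $\eta$, and all earlier probes

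**Output:** Trial pair $(x',u')$, weight $\beta$, and new centers $(\hat x^+,\hat u^+)$

1. Probe $z(\hat x)$ and $a(\hat u)$. Let $P$ project onto the span of all vectors probed so far.
2. Let $(x',u')$ be the saddle point of (1).
3. Probe $z(x')$ and $a(u')$. With $P$ as in step 1, set $r=(I-P)z(x')$ and $s=(I-P)a(u')$.
4. Let $\beta$ be the largest number in $(0,1]$ with $\beta\eta\max\{\|r\|,\|s\|\}\le1/4$.
5. Set $\tilde x=(1-\beta)\hat x+\beta x'$ and $\tilde u=(1-\beta)\hat u+\beta u'$.
6. Set $h_i=-\beta\eta\langle z_i,s\rangle-\frac14\langle z_i,\bar r\rangle^2$ and $h_j'=\beta\eta\langle a_j,r\rangle-\frac14\langle a_j,\bar s\rangle^2$.
7. Let $\hat x^+\in\triangle_n$ and $\hat u^+\in\triangle_m$ be proportional to $(\tilde x_i(1+h_i))_i$ and $(\tilde u_j(1+h_j'))_j$.

---

All norms and inner products in steps 4–6 are determined by the probes. Step 4 ensures that $|h_i|,|h'_j|\le1/2$, so the centers remain positive. The main loop is as follows.

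---

**Algorithm 2** MODEL

**Input:** A kernel game (G) and an integer $T\ge1$

**Output:** A pair $(\bar x,\bar u)\in X\times U$

1. Set $\Lambda=1+\ln(mn)$, $\eta=T/(16\Lambda)$, $\hat x=e/n$ and $\hat u=e/m$.
2. For $t=1,\dots,T$, call UPDATE, record its trial pair $(x^t,u^t)$ and weight $\beta_t$, and replace the centers.
3. With $B=\sum_t\beta_t$, return $\bar x=B^{-1}\sum_t\beta_tx^t$ and $\bar u=B^{-1}\sum_t\beta_tu^t$.

---

The parameter $\eta$ grows with $T$, while the usual proximal methods keep it of order one. The first term of $h_i$ supplies the part of the gradient that the model missed. The second term lowers the weight of the columns about which we have just learned the most. This second term is what limits the number of steps with $\beta<1$.

### 3.3 Convergence

**Lemma 3.3.1.** *For all $(x,u)\in X\times U$, a call to UPDATE satisfies*

$$
\beta\eta\,[L(x',u)-L(x,u')]+\frac\beta2\big(\|r\|+\|s\|\big)\le D(\hat x,\hat u)-D(\hat x^+,\hat u^+)+\Gamma,
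$$

*where $\Gamma:=\frac38q_x(\bar r)+\frac18q_x(\bar s)+\frac38q_u(\bar s)+\frac18q_u(\bar r)$.*

*Proof.* Put $M:=\mathrm{KL}(x'\|\hat x)+\mathrm{KL}(u'\|\hat u)$ and $V:=q_{\tilde x}(\bar r)+q_{\tilde u}(\bar s)$.

We begin with the model. Multiply the inequality of Lemma 2.2.1 by $\beta$. By convexity, $D(\tilde x,\tilde u)\le(1-\beta)D(\hat x,\hat u)+\beta D(x',u')$, and so

$$
\beta\eta\,[L_P(x',u)-L_P(x,u')]\le D(\hat x,\hat u)-D(\tilde x,\tilde u)-\beta M.\tag{3}
$$

The true payoff differs from the model by

$$
L(x',u)-L_P(x',u)=\langle a(u),r\rangle,\qquad L(x,u')-L_P(x,u')=\langle z(x),s\rangle.\tag{4}
$$

Next we apply Lemma 2.2.2 to step 7. Since $\beta\eta\|s\|\le1/4$ and $|\langle z_i,\bar r\rangle|\le1$, we have

$$
h_i^2\le\tfrac18\langle z_i,\bar s\rangle^2+\tfrac18\langle z_i,\bar r\rangle^2 .
$$

The vector $z(\hat x)$ lies in the range of $P$, so $\langle z(\tilde x),s\rangle=\beta\langle r,s\rangle$. It follows that

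$$
\mathrm{KL}(x\|\hat x^+)-\mathrm{KL}(x\|\tilde x)\le\beta\eta\langle z(x),s\rangle-\beta^2\eta\langle r,s\rangle-\tfrac14q_{\tilde x}(\bar r)+\tfrac38q_x(\bar r)+\tfrac18q_x(\bar s).
$$

In the same way,

$$
\mathrm{KL}(u\|\hat u^+)-\mathrm{KL}(u\|\tilde u)\le-\beta\eta\langle a(u),r\rangle+\beta^2\eta\langle r,s\rangle-\tfrac14q_{\tilde u}(\bar s)+\tfrac38q_u(\bar s)+\tfrac18q_u(\bar r).
$$

When we add these two inequalities, the terms in $\langle r,s\rangle$ cancel. We obtain

$$
\beta\eta\,[\langle a(u),r\rangle-\langle z(x),s\rangle]\le D(\tilde x,\tilde u)-D(\hat x^+,\hat u^+)-\tfrac14V+\Gamma.\tag{5}
$$

Finally, $\langle z(\hat x),\bar r\rangle=0$ and $\langle z(x'),\bar r\rangle=\|r\|$. Lemma 2.2.3 and the componentwise inequality $\beta x'\le\tilde x$ give

$$
\tfrac\beta2\|r\|\le\beta\,\mathrm{KL}(x'\|\hat x)+\tfrac14q_{\tilde x}(\bar r).
$$

Together with the dual counterpart, this yields

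$$
\tfrac\beta2\big(\|r\|+\|s\|\big)\le\beta M+\tfrac14V.\tag{6}
$$

Add (3), (5) and (6), and use (4). □

**Theorem 3.3.1.** *For any kernel game, MODEL makes $4T$ probes and returns a feasible pair with*

$$
\mathrm{gap}(\bar x,\bar u)\le\frac{32\,(1+\ln(mn))^2}{T^2}.
$$

*Proof.* Attach the index $t$ to the quantities of the $t$th call. The vector $r_t$ is orthogonal to the range of $P_t$ and lies in the range of every later projection. Thus the nonzero vectors among $\bar r_1,\dots,\bar r_T$ are orthonormal. Bessel's inequality gives $\sum_t\langle z_i,\bar r_t\rangle^2\le1$ and $\sum_t\langle a_j,\bar r_t\rangle^2\le1$ for all $i$ and $j$. The same holds for the vectors $\bar s_t$. Hence $\sum_t\Gamma_t\le1$ for every fixed $(x,u)$.

At the initial centers, $D\le\ln(mn)$. Summing Lemma 3.3.1 over $t$, and recalling that $L$ is affine in each argument, we find

$$
\eta B\,[L(\bar x,u)-L(x,\bar u)]+\frac12\sum_{t=1}^T\beta_t\big(\|r_t\|+\|s_t\|\big)\le\Lambda
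\qquad\text{for all }(x,u)\in X\times U.\tag{7}
$$

First take $(x,u)=(\bar x,\bar u)$, for which the bracket vanishes. Then $\sum_t\beta_t(\|r_t\|+\|s_t\|)\le2\Lambda$. Each step with $\beta_t<1$ contributes at least $1/(4\eta)$ to this sum, so there are at most $8\eta\Lambda=T/2$ such steps. Consequently $B\ge T/2$.

Now maximize (7) over $(x,u)$. This gives $\mathrm{gap}(\bar x,\bar u)\le\Lambda/(\eta B)\le32\Lambda^2/T^2$. □

Two comments are in order. First, step 2 of UPDATE involves only a stored matrix of rank at most $4T$ and needs no product with $K$. It need not be solved exactly: if a positive feasible pair satisfies Lemma 2.2.1 up to an additive error $1/T$, the proof goes through with $\Lambda$ increased by one. We do not count the arithmetic spent on this step. Second, the probes of the vectors $z(x^t)$ already determine $A\bar\alpha$ in the game (G$_\theta$).

## 4 Choosing the Bound $\theta$

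The cost of solving (G$_\theta$) grows with $\theta$, so $\theta$ should be comparable to $\theta^*$. Chen and Burer decrease $\theta$ from above, and Richtárik (2011) studies related searches for minimization in relative scale. We approach $\theta^*$ from below, because Lemma 3.1.1 recognizes when $\theta$ is large enough. In this section, $\Lambda:=1+\ln((m+1)(n+1))$.

---

**Algorithm 3** SOLVE

**Input:** An instance of (P) and $\delta\in(0,1]$

**Output:** A vector $\alpha\ge0$

1. Set $\theta=1/\kappa$.
2. Run MODEL on (G$_\theta$) with $T=\lceil12\Lambda\sqrt{\kappa\theta/\delta}\,\rceil$, obtaining $\bar\alpha$.
3. If $f_\theta(\bar\alpha)\ge\theta$, double $\theta$ and return to step 2.
4. Compute $\rho$ by Lemma 3.1.1. Return whichever of $\bar\alpha/(1-\rho)$ and $0$ has the smaller value of $f$.

---

Steps 3 and 4 need no further products, and neither does the recovery of $\gamma$ and $\xi$.

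**Theorem 4.0.1.** *Under Assumption 1.0.1, SOLVE finds a $\delta$-solution of (P) with at most*

$$
360\,\Lambda\sqrt{\max\{1,\kappa\theta^*\}/\delta}
$$

*products with $K$.*

*Proof.* By Theorem 3.3.1, each run of MODEL achieves $\kappa\theta^2\,\mathrm{gap}\le\frac{32}{144}\delta\theta\le\delta\theta/4$. If $\theta\ge2\theta^*$, then (2) gives $f_\theta(\bar\alpha)\le3\theta/4$, and the loop stops. The final value of $\theta$ is therefore at most $4\max\{\theta^*,1/\kappa\}$.

When the loop stops, Lemma 3.1.1 gives

$$
\theta^*\le f\big(\bar\alpha/(1-\rho)\big)\le f_\theta(\bar\alpha)<\theta .
$$

Thus (2) applies, and the returned value is at most $\theta^*+\delta\theta/4$. If $\theta^*\ge1/\kappa$, this is at most $(1+\delta)\theta^*$.

Suppose instead that $\theta^*<1/\kappa$. An optimal solution $y^*$ of (D) satisfies $\|A^Ty^*\|_\infty\le\kappa\theta^*<1$. Complementary slackness then forces $\alpha^*=0$, so step 4 returns an optimal solution.

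Each run uses $4T\le52\Lambda\sqrt{\kappa\theta/\delta}$ products. These bounds form a geometric series with ratio $\sqrt2$, and $52\cdot2/(1-2^{-1/2})<360$. □

## 5 Applications and Lower Bounds

We now specialize Theorem 4.0.1 to the two machine learning problems and show that it is optimal for each, up to the logarithmic factor.

### 5.1 Ranking and 1-norm support vector machines

Let the $N$ data points have feature vectors $\phi_l$ of norm at most $1$ and labels $\ell_l\in\{-1,1\}$. A coefficient vector $\lambda\in\Re^N$ defines

$$
v(\lambda):=\sum_l\lambda_l\ell_l\phi_l .
$$

For a parameter $C>0$, the two problems are

$$
\min_{\lambda\ge0}\ \|\lambda\|_1+C\sum_{\ell_i=1,\ \ell_j=-1}\big(1-\langle\phi_i-\phi_j,v(\lambda)\rangle\big)^+,\tag{LPR}
$$

$$
\min_{\lambda,\ \gamma_0}\ \|\lambda\|_1+C\sum_l\big(1-\ell_l(\langle\phi_l,v(\lambda)\rangle-\gamma_0)\big)^+.\tag{SVM}
$$

Let $J:=\mathrm{Diag}(\ell)$, and take $w=Ce$. For (LPR), set $S=J$, omit $E$, and let the row of $R$ for the pair $(i,j)$ have $-1$ in position $i$ and $1$ in position $j$. Here $\kappa=2$.

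For (SVM), split $\lambda$ and $\gamma_0$ into positive and negative parts, and set $R=-J$, $S^T=(J,\,-J)$ and $E=(\ell,\,-\ell)$. Here $\kappa=1$, and a product with $K$ is equivalent to a product with $A$.

In both cases $m,n\le2N^2$, which gives the following result.

**Corollary 5.1.1.** *For $N\ge2$, $C>0$ and $\delta\in(0,1]$, SOLVE finds a $\delta$-solution of (LPR) or (SVM) with $O(\sqrt{(1+\theta^*)/\delta}\,\ln N)$ products with $K$.*

The upper bound also allows arbitrary nonnegative weights on the pairs in (LPR).

### 5.2 A hard linear system

The lower bound rests on the difficulty of solving a Gaussian linear system. We use the following classical estimate (Edelman, 1988; Szarek, 1991). There are absolute constants $c_1,c_2>0$ such that a $k\times k$ matrix $Z$ with independent standard normal entries satisfies

$$
c_1\sigma\le\Pr\big(\sigma_{\min}(Z)\le\sigma/\sqrt k\,\big)\le c_2\sigma\qquad(0<\sigma\le1).\tag{8}
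$$

The first half of the next proof is a shorter version of Lemma 5.2 of Wu and Fang (2026). The second half replaces their inverse power iteration by a limiting argument and loses no logarithmic factors.

**Lemma 5.2.1.** *Let $G\in\Re^{d\times d}$ and $b\in\Re^d$ have independent standard normal entries. Suppose that a randomized algorithm is given $b$, makes at most $d/4-1$ products with each of $G$ and $G^T$, and outputs $x$. Then, for all $\tau>0$,*

$$
\Pr(\|Gx-b\|\le\tau)\le c_3\tau,\qquad\text{where }c_3:=\sqrt2\,c_2/c_1 .
$$

*Proof.* Append the query $Gx$, and let $\mathcal V$ be the span of the vectors multiplied by $G$. Then multiply $G^T$ by a basis of $G\mathcal V$, and let $\mathcal W$ be the span of all vectors multiplied by $G^T$. We have $G\mathcal V\subseteq\mathcal W$ and $k:=d-\dim\mathcal W\ge d/2$.

Condition on the transcript, including $b$ and the random seed. The unobserved block $Z:\mathcal V^\perp\to\mathcal W^\perp$ of $G$ is standard Gaussian. This follows by induction, since each query reveals at most one row or column of the remaining block, in an orthonormal basis determined by the past.

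The subspace $\mathcal M:=(G^T\mathcal W)^\perp$ is determined by the transcript. It has dimension $k$, since $G$ is invertible almost surely. Let $\Pi$ project onto $\mathcal V^\perp$. For $v\in\mathcal M$ we have $Gv\in\mathcal W^\perp$ and $G(v-\Pi v)\in\mathcal W$, so

$$
Gv=Z\,\Pi v .
$$

In particular, $\Pi$ is injective on $\mathcal M$. The restriction $Z'$ of $Z$ to $\Pi\mathcal M$ is thus a $k\times k$ standard Gaussian matrix. Since $\|v\|\ge\|\Pi v\|$, we have $\sigma_{\min}(G)\le\sigma_{\min}(Z')$. By (8), the event $\mathcal S_\sigma:=\{\sigma_{\min}(G)\le\sigma/\sqrt d\}$ satisfies

$$
\Pr(\mathcal S_\sigma\mid\text{transcript})\ge c_1\sigma/\sqrt2\qquad(0<\sigma\le1).\tag{9}
$$

Fix $H>0$. The event $\mathcal F:=\{\|Gx-b\|\le\tau,\ \|x\|\le H\}$ is determined by the transcript. Let $g$ be a unit left singular vector of $G$ for its smallest singular value, chosen as a function of $G$ alone. On $\mathcal F\cap\mathcal S_\sigma$,

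$$
|g^Tb|\le\|Gx-b\|+\|G^Tg\|\,\|x\|\le\tau+H\sigma .
$$

Without the conditioning, $g^Tb$ is standard normal and independent of $G$. Hence (8) and (9) give

$$
\frac{c_1\sigma}{\sqrt2}\Pr(\mathcal F)\le\Pr(\mathcal F\cap\mathcal S_\sigma)\le c_2\sigma\,(\tau+H\sigma).
$$

Divide by $\sigma$, let $\sigma\to0$, and then let $H\to\infty$. □

### 5.3 The lower bound

**Theorem 5.3.1.** *There is an absolute constant $c>0$ with the following property. Fix either (LPR) or (SVM), and fix $C>0$, $\theta\ge4$ and $\delta\in(0,1/2]$. Then there is a number $N=O(\sqrt{\theta/\delta}\,(1+\theta/C))$ for which the following holds. If a randomized algorithm uses at most $T$ products with $K$ and finds a $\delta$-solution with probability at least $2/3$ on every instance with $N$ points and optimal value $\theta$, then*

$$
T\ge c\sqrt{\theta/\delta}-3 .
$$

*Proof.* Choose $c_4>0$ with $720\,c_3c_4^2<1/2$, and set $c:=c_4/4$ and $d:=\lfloor c_4\sqrt{\theta/\delta}\rfloor$. The claim is trivial if $d<8$, so assume that $d\ge8$. It suffices to rule out $T\le d/4-2$.

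*The instance.* Draw $G$ and $b$ as in Lemma 5.2.1. Let $\kappa=2$ for (LPR) and $\kappa=1$ for (SVM), and put

$$
\mu:=\frac4{3\kappa\theta},\qquad\nu:=\frac1{270\,d^{3/2}}.
$$

With $e_j$ the $j$th unit vector, consider the following $4d$ vectors in $\Re^d\times\Re$:

$$
\zeta_j^\pm:=\Big(\pm\frac{G_j^T}{6\sqrt d},\ \mu\mp\nu b_j\Big),\qquad
\chi_j^\pm:=\Big(\pm\frac{e_j}2,\ \frac34\Big),\qquad j=1,\dots,d.
$$

For each of these vectors $\zeta$, include $\lceil2\theta/C\rceil$ positive points with feature $\zeta$ and equally many negative points with feature $-\zeta$. Then $N=8d\lceil2\theta/C\rceil$. A product with the Gram matrix $K$ can be simulated by one product with $G^T$ followed by one with $G$.

Let $\mathcal E$ be the event that $b$ and all rows of $G$ have norm at most $3\sqrt d$ and that $\|G^{-1}b\|\le30\sqrt d$. By the Chernoff bound, each of the first $d+1$ conditions fails with probability at most $(3\exp(-4))^d$. By rotation invariance, $\|b\|/\|G^{-1}b\|$ is distributed as the distance from one row of $G$ to the span of the others. This is the absolute value of a standard normal variable, which is below $1/10$ with probability at most $0.08$. Hence $\Pr(\mathcal E)\ge3/4$.

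We work on $\mathcal E$ from now on. Every feature then has norm at most $1$, and its last coordinate has absolute value at most $3/4$. For $v=(v',v_0)$, define

$$
\omega(v):=\frac{Gv'}{6\sqrt d}-\nu v_0b,\qquad\text{so that}\qquad\langle\zeta_j^\pm,v\rangle=\mu v_0\pm\omega_j(v).
$$

*A solution of value $\theta$.* The vector $x^*:=9\nu\sqrt d\,G^{-1}b$ satisfies $\|x^*\|_1\le270\,\nu d^{3/2}=1$. Therefore $v^*:=\theta\,(x^*/2,\ 3/4)$ is $\theta$ times a convex combination of the vectors $\chi_j^\pm$. That is, $v^*=v(\lambda)$ for some $\lambda\ge0$ with $\|\lambda\|_1=\theta$. We have $\omega(v^*)=0$, and so

$$
\langle\zeta_j^\pm,v^*\rangle=\frac1\kappa,\qquad\langle\chi_j^\pm,v^*\rangle\ge\theta\Big(\frac9{16}-\frac14\Big)\ge1 .
$$

All loss terms vanish, with $\gamma_0=0$ in (SVM). Thus $\theta^*\le\theta$.

*Every good solution solves the linear system.* Take any feasible point, write $v=v(\lambda)$ and $\omega=\omega(v)$, and put

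$$
F:=\big(1-\kappa\mu v_0+\kappa\|\omega\|_\infty\big)^+ .
$$

Some $\zeta\in\{\zeta_j^\pm\}$ satisfies $(1-\kappa\langle\zeta,v\rangle)^+=F$. In (LPR), a pair with features $\zeta$ and $-\zeta$ has loss $F$. In (SVM), the losses of two such points sum to at least $2F$, whatever the bias. Counting copies, the penalty term is at least $2\theta F$ in either problem. Also,

$$
\|\lambda\|_1\ge\tfrac43v_0=\theta\kappa\mu v_0\ge\theta\big(1+\kappa\|\omega\|_\infty-F\big).
$$

The objective value is therefore at least $\theta(1+\kappa\|\omega\|_\infty+F)$. This proves that $\theta^*=\theta$. It also shows that a $\delta$-solution has $\|\omega\|_\infty\le\delta$ and $F\le1/2$. The latter gives $\kappa\mu v_0\ge1/2$, that is, $v_0\ge3\theta/8$. The vector $x:=v'/(6\sqrt d\,\nu v_0)$ then satisfies

$$
\|Gx-b\|=\frac{\|\omega\|}{\nu v_0}\le\frac{720\,d^2\delta}{\theta}\le720\,c_4^2 .\tag{10}
$$

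*Conclusion.* Simulate the algorithm for at most $T$ products, and compute $x$ from its output with one more product with $G^T$. Set $x=0$ if this is undefined. If $T\le d/4-2$, the procedure meets the hypothesis of Lemma 5.2.1. It achieves (10) with probability at least $\frac34\cdot\frac23=\frac12$, while the lemma bounds this probability by $720\,c_3c_4^2<\frac12$. This is a contradiction. □

The same arguments determine the complexity of the underlying class of games.

**Corollary 5.3.1.** *Consider zero-sum games on $\triangle_N\times\triangle_N$ whose payoff matrix $Q$ is positive semidefinite with diagonal at most $1$, and let $0<\epsilon\le1/16$. A deterministic algorithm finds a pair with gap at most $\epsilon$ using $O(\epsilon^{-1/2}\ln(2N))$ products with $Q$. For some $N=O(\epsilon^{-1/2})$, every randomized algorithm with success probability at least $2/3$ needs $\Omega(\epsilon^{-1/2})$ products as $\epsilon\to0$.*

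*Proof.* For the upper bound, apply Theorem 3.3.1 with $a_j=z_j$ equal to Gram vectors of $Q$.

For the lower bound, use the construction for (SVM) with $\theta=4$ and $\delta=8\epsilon$, and let $Q$ be the Gram matrix of the $4d$ vectors $\zeta_j^\pm,\chi_j^\pm$. Products with $Q$ are simulated as before. On $\mathcal E$, the vector $v^*/4$ shows that the game has value at least $1/4$. A pair with gap at most $\epsilon$ thus contains a strategy $u$ with $Qu\ge(1/4-\epsilon)e$. The coefficients $u/(1/4-\epsilon)$ incur no loss and have $l_1$-norm at most $4(1+8\epsilon)$. They form a $\delta$-solution, so the proof of Theorem 5.3.1 applies. □

## 6 Conclusion

We have determined, up to a logarithmic factor, the number of kernel products needed for LP ranking and the 1-norm SVM. For positive semidefinite kernel matrices with diagonal at most one, $\theta^*\ge4$ and $\delta\le1/2$, the worst-case count is of order $\sqrt{\theta^*/\delta}$. The upper bound comes from using the optimal value to bound both the primal and the dual variables, and from smoothing a model that retains every earlier product. Randomization cannot improve the exponent.

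We have not tested the method numerically. It saves products at the cost of storing a low-rank model and solving a smoothed game on that model in every iteration. Whether the logarithmic factor is necessary, and whether the lower bound extends to the RBF kernel, remain open.
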